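# A SHORT PROOF OF THE GLOBAL CONVERGENCE OF SEQUENTIAL QUADRATIC PROGRAMMING FOR THE SYMMETRIC PARETO EIGENVALUE COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu, Lei and Xie proposed a sequential quadratic programming (SQP) algorithm for the symmetric Pareto Eigenvalue Complementarity Problem (EiCP). They proved that every accumulation point of its iterates is stationary if the penalty parameter exceeds both the absolute values of all equality multipliers and the spectral radius of $B^{-1}A$. We derive this theorem from one identity, which exchanges a step in the primal variable of the Lagrangian for an averaging of its multiplier. The proof has no case distinctions and needs only the multiplier condition, in non-strict form. We also give a penalty parameter, computable from the data and the initial point, for which both conditions hold.

**Key words:** *Pareto eigenvalue complementarity problem, sequential quadratic programming, exact penalty function, global convergence*

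**Mathematics Subject Classification:** *65F15, 90C33, 90C55*

## 1 Introduction

Let $A,B\in\mathbb R^{n\times n}$ be symmetric, with $B$ positive definite. The symmetric Pareto Eigenvalue Complementarity Problem (**EiCP**) asks for a scalar $\lambda$ and a vector $x\neq0$ with

$$x\ge0,\qquad (A-\lambda B)x\ge0,\qquad x^T(A-\lambda B)x=0. \tag{1.1}$$

Such a $\lambda$ is a Pareto eigenvalue, and $x$ is a Pareto eigenvector [12]. Because the matrices are symmetric, solutions can be found as stationary points of nonlinear programs [11]. This has led to projected gradient [7], active set [3], partial linearization [4], difference of convex functions [8] and other descent methods [15].

Zhu, Lei and Xie [14] introduced an SQP algorithm with a fixed positive definite matrix in the subproblem and an exact line search on a nonsmooth penalty function. Their main result [14, Theorem 3.3] assumes that the penalty parameter satisfies

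$$\sigma>\max\{|\lambda_k|,\rho\}\quad\text{for all }k, \tag{1.2}$$

where $\lambda_k$ is the equality multiplier of the $k$th subproblem and $\rho$ is the spectral radius of $B^{-1}A$. It concludes that every accumulation point of the iterates is stationary. The proof, modelled on [13, Theorem 12.2.3], computes the exact step size and estimates the decrease in five cases, two of which are subdivided further. It then bounds the iterates and argues by contradiction.

Shorter arguments are known in general SQP theory. Line search on an exact penalty function goes back to Pshenichny (see [10]) and Han [6]. Han's analysis uses compactness and the stability of quadratic programs under perturbation. The argument closest to ours proves a sufficient decrease inequality. It expands the objective, bounds the constraint violation separately by the triangle inequality, and combines these with a bound on the slope of the penalty function. See [1, Section 2] for equality constraints, and [2] for related methods with penalized subproblems. That argument can be adapted to the present algorithm, and would already shorten the proof in [14] considerably.

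In this paper, we keep the classical outline of sufficient decrease followed by passage to the limit, and replace the separate estimates by one equality. It is well known that the penalty function is the maximum of the Lagrangian over multipliers in $[-\sigma,\sigma]$. We show that, apart from a remainder that is nonpositive for short steps, an SQP step changes the Lagrangian exactly as moving its multiplier towards $\lambda_k$ does. If $|\lambda_k|\le\sigma$, descent then follows from the convexity of the interval. No absolute value is expanded or differentiated, the exact step size is never computed, and no bound on the iterates or directions is needed. Moving the multiplier towards that of the subproblem is a familiar update in SQP codes [5]. Here it is only a device of proof, and we do not know of an earlier proof arranged in this way.

Section 2 states the algorithm and checks that it is well defined. Section 3 proves the convergence theorem. Section 4, which that proof does not use, gives an explicit $\sigma$ satisfying (1.2). Conclusions follow in Section 5.

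**Notation:** For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite, and $\lambda_{\min}(X)$ is the smallest eigenvalue of $X$. The Euclidean and spectral norms are both written $\|\cdot\|$.

## 2 The SQP Method for Symmetric Pareto EiCP

### 2.1 The Lagrangian and the penalty function

Put $f(x)=\frac12x^TAx$ and $h(x)=\frac12x^TBx-1$, and consider

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad h(x)=0,\quad x\ge0. \tag{2.1}$$

A point $x$ is *stationary* for (2.1) if there are $\lambda\in\mathbb R$ and $z\in\mathbb R^n$ satisfying the Karush-Kuhn-Tucker (KKT) conditions

$$\begin{cases}(A-\lambda B)x=z,\\ z\ge0,\quad x\ge0,\quad z^Tx=0,\\ h(x)=0.\end{cases} \tag{2.2}$$

In that case $(\lambda,x)$ solves (1.1). With the Lagrangian $L(x,\mu):=f(x)-\mu h(x)$, the penalty function with parameter $\sigma>0$ is

$$P_\sigma(x):=f(x)+\sigma|h(x)|=\max_{\mu\in[-\sigma,\sigma]}L(x,\mu). \tag{2.3}$$

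### 2.2 The algorithm

Fix a symmetric positive definite matrix $M$. The subproblem at $x_k$ is

$$\min_{d\in\mathbb R^n}\ \tfrac12d^TMd+(Ax_k)^Td\quad\text{s.t.}\quad x_k^TBd=-h(x_k),\quad x_k+d\ge0. \tag{2.4}$$

Its KKT conditions, with multipliers $\lambda_k$ and $z_k$, are

$$\begin{cases}(A-\lambda_kB)x_k+Md_k=z_k,\\ z_k\ge0,\quad x_k+d_k\ge0,\quad z_k^T(x_k+d_k)=0,\\ x_k^TBd_k=-h(x_k).\end{cases} \tag{2.5}$$

**SQP: the algorithm of [14]**

1. **Initialization.** Take $\sigma>0$ and a nonzero $x_0\ge0$.
2. **Iteration.** For $k=0,1,2,\dots$

   Step 1. Solve (2.4) for $d_k$.

   Step 2. Let $\alpha_k$ minimize $P_\sigma(x_k+\alpha d_k)$ over $\alpha\in[0,1]$.

   Step 3. Put $x_{k+1}=x_k+\alpha_kd_k$.

The stopping test is omitted for the convergence analysis. If some $d_k=0$, then (2.5) shows that $x_k$ is stationary, and the sequence is constant from then on.

**Lemma 2.1.** *For any choice of step sizes $\alpha_k\in[0,1]$ and every $k$, problem (2.4) has a unique solution $d_k$, multipliers satisfying (2.5) exist, and*

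$$x_k\ge0,\qquad s_k:=x_k^TBx_k\ge\min\{s_0,2\}>0. \tag{2.6}$$

*Proof.* Assume (2.6) for an index $k$, as we may for $k=0$. Then $(1/s_k-1/2)x_k$ is feasible for (2.4). The objective is strongly convex, so it has a unique minimizer on the feasible set. Multipliers exist because the KKT conditions are necessary at a minimizer of a smooth function under finitely many affine constraints [9, Chapter 12]. Finally, $x_{k+1}=(1-\alpha_k)x_k+\alpha_k(x_k+d_k)\ge0$, and

$$s_{k+1}=(1-\alpha_k)s_k+2\alpha_k+\alpha_k^2d_k^TBd_k\ge\min\{s_k,2\}.\qquad\square$$

## 3 Global Convergence of the SQP Algorithm

We first move the step from the first argument of $L$ to the second.

**Lemma 3.1.** *Let $(x,d,\lambda,z)=(x_k,d_k,\lambda_k,z_k)$ satisfy (2.5). For all real $t$ and $\mu$,*

$$L(x+td,\mu)=L\big(x,(1-t)\mu+t\lambda\big)-t\,z^Tx-t\,d^TMd+\tfrac{t^2}{2}\,d^T(A-\mu B)d. \tag{3.1}$$

*Proof.* By (2.5),

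$$d^T(A-\mu B)x=d^T(z-Md)+(\lambda-\mu)d^TBx=-z^Tx-d^TMd-(\lambda-\mu)h(x).$$

Insert this in the expansion

$$L(x+td,\mu)=f(x)-\mu h(x)+t\,d^T(A-\mu B)x+\tfrac{t^2}{2}\,d^T(A-\mu B)d$$

and collect the two multiples of $h(x)$. $\square$

The next theorem contains [14, Theorem 3.3], since (1.2) implies its hypothesis.

**Theorem 3.2.** *Let $\{x_k\}$ be generated by the SQP algorithm, and suppose that $|\lambda_k|\le\sigma$ for all $k$. Then every accumulation point $\bar x$ of $\{x_k\}$ is a stationary point of (2.1).*

*Proof.* Since $M$ is positive definite, we can fix $t\in(0,1]$ with $t(A+\sigma B)\preceq M$. For every $\mu\in[-\sigma,\sigma]$, we then have $t(A-\mu B)\preceq M$ and $(1-t)\mu+t\lambda_k\in[-\sigma,\sigma]$. As $z_k^Tx_k\ge0$, taking the maximum over these $\mu$ in (3.1) gives, by Step 2 and (2.3),

$$P_\sigma(x_{k+1})\le P_\sigma(x_k+td_k)\le P_\sigma(x_k)-\tfrac t2\,d_k^TMd_k. \tag{3.2}$$

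Thus $\{P_\sigma(x_k)\}$ is nonincreasing. It has a subsequence tending to $P_\sigma(\bar x)$, so it converges, and (3.2) forces $d_k\to0$.

Choose a subsequence along which $x_k\to\bar x$ and $\lambda_k\to\bar\lambda\in[-\sigma,\sigma]$. Along it, $z_k\to(A-\bar\lambda B)\bar x$, and (2.5) becomes (2.2) in the limit. $\square$

This completes the proof of the main theorem. The remaining condition $\sigma>\rho$ yields the boundedness of the iterates, also shown in [14, Lemma 3.2], and with it the convergence of the multipliers.

**Corollary 3.3.** *Under the hypotheses of Theorem 3.2, suppose also that $\sigma>\rho$. Then $\{x_k\}$ is bounded and $\{\lambda_k\}$ converges to a Pareto eigenvalue. Every accumulation point of $\{x_k\}$ is a Pareto eigenvector for this eigenvalue.*

*Proof.* The matrix $A+\sigma B$ is positive definite, and (3.2) and (2.3) give

$$P_\sigma(x_0)\ge P_\sigma(x_k)\ge L(x_k,-\sigma)=\tfrac12x_k^T(A+\sigma B)x_k-\sigma.$$

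Hence $\{x_k\}$ is bounded. By the preceding proof, each accumulation point $(\bar x,\bar\lambda)$ of the bounded sequence $\{(x_k,\lambda_k)\}$ satisfies (2.2). So $\bar x^TA\bar x=\bar\lambda\,\bar x^TB\bar x=2\bar\lambda$, and therefore

$$\bar\lambda=f(\bar x)=P_\sigma(\bar x)=\lim_{k\to\infty}P_\sigma(x_k).$$

This value is the same for all accumulation points, so $\lambda_k\to\bar\lambda$. $\square$

**Remark 3.4.** The line search enters only through the first inequality in (3.2). Under their stated conditions on $\sigma$, both results therefore hold for any $\alpha_k\in[0,1]$ with $P_\sigma(x_k+\alpha_kd_k)\le P_\sigma(x_k+td_k)$. The constant step size $\alpha_k=t$ is one example.

## 4 An Explicit Penalty Parameter for the SQP Algorithm

Condition (1.2) involves multipliers that are unknown when $\sigma$ is chosen, a difficulty noted in [14, Section 5.1]. The lower bound (2.6) allows us to bound them in advance. Define

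$$\kappa=\max\Big\{1,\frac{2}{x_0^TBx_0}\Big\},\qquad c=\|A\|+\kappa\|M\|,\qquad m=\lambda_{\min}(M),\qquad \sigma_*=\frac{c^2}{2m\,\lambda_{\min}(B)}.$$

**Theorem 4.1.** *For any step sizes $\alpha_k\in[0,1]$, we have $\sigma_*>\max\{|\lambda_k|,\rho\}$ for all $k$. Consequently, the conclusions of Theorem 3.2 and Corollary 3.3 hold for the SQP algorithm whenever $\sigma\ge\sigma_*$.*

*Proof.* Drop the index $k$, and put $s=x^TBx$ and $\theta=2/s$. By (2.6), $0<\theta\le\kappa$. By (2.5), the vectors $y=x+d$ and $w=\theta x-d$ satisfy

$$y^TBx=w^TBx=1+\tfrac s2,\qquad z^Ty=0,\qquad z^Tw=(1+\theta)z^Tx\ge0.$$

Taking the inner product of $\lambda Bx=Ax+Md-z$ with $y$ and with $w$, we obtain

$$\begin{aligned}-\lambda\big(1+\tfrac s2\big)&=y^T(M-A)x-y^TMy,\\ \lambda\big(1+\tfrac s2\big)&\le w^T(A+\theta M)x-w^TMw.\end{aligned}$$

Both $M-A$ and $A+\theta M$ have norm at most $c$. Hence

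$$|\lambda|\big(1+\tfrac s2\big)\le\max_{r\ge0}\big(c\|x\|r-mr^2\big)=\frac{c^2\|x\|^2}{4m}\le\sigma_*\frac s2,$$

which gives $|\lambda|<\sigma_*$. Also $c^2\ge(\|A\|+m)^2\ge4m\|A\|$, so $\sigma_*\ge2\|A\|/\lambda_{\min}(B)\ge2\rho$. Since $\sigma_*>0$, it follows that $\sigma_*>\rho$. $\square$

## 5 Conclusions

The convergence theorem of Zhu, Lei and Xie follows by maximizing the identity (3.1) over an interval of multipliers and passing to the limit in the KKT conditions. Stationarity of accumulation points requires only $|\lambda_k|\le\sigma$ for all $k$, and this holds whenever $\sigma\ge\sigma_*$. The argument applies to every fixed symmetric positive definite $M$, including the diagonal matrices used in the simple SQP algorithm of [14].

We have not addressed convergence of the whole sequence $\{x_k\}$, and $\sigma_*$ may be much larger than is needed in practice. Both questions deserve further study.

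## References

[1] A.S. Berahas, F.E. Curtis, D.P. Robinson and B. Zhou, Sequential quadratic optimization for nonlinear equality constrained stochastic optimization, arXiv:2007.10525, 2020.

[2] J. Bolte and E. Pauwels, Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs, *Math. Oper. Res.* 41 (2016) 442–465.

[3] C.P. Brás, A. Fischer, J.J. Júdice, K. Schönefeld and S. Seifert, A block active set algorithm with spectral choice line search for the symmetric eigenvalue complementarity problem, *Appl. Math. Comput.* 294 (2017) 36–48.

[4] M. Fukushima, J.J. Júdice, W. de Oliveira and V. Sessa, A sequential partial linearization algorithm for the symmetric eigenvalue complementarity problem, *Comput. Optim. Appl.* 77 (2020) 711–728.

[5] P.E. Gill, W. Murray and M.A. Saunders, SNOPT: An SQP algorithm for large-scale constrained optimization, *SIAM Rev.* 47 (2005) 99–131.

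[6] S.-P. Han, A globally convergent method for nonlinear programming, *J. Optim. Theory Appl.* 22 (1977) 297–309.

[7] J.J. Júdice, M. Raydan, S.S. Rosa and S.A. Santos, On the solution of the symmetric eigenvalue complementarity problem by the spectral projected gradient algorithm, *Numer. Algorithms* 47 (2008) 391–407.

[8] Y.-S. Niu, An accelerated DC programming approach with exact line search for the symmetric eigenvalue complementarity problem, arXiv:2301.09098, 2023.

[9] J. Nocedal and S.J. Wright, *Numerical Optimization*, 2nd ed., Springer, 2006.

[10] B.N. Pshenichny and Yu.M. Danilin, *Numerical Methods in Extremal Problems*, Mir, 1978.

[11] M. Queiroz, J.J. Júdice and C. Humes Jr., The symmetric eigenvalue complementarity problem, *Math. Comp.* 73 (2004) 1849–1863.

[12] A. Seeger, Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions, *Linear Algebra Appl.* 292 (1999) 1–14.

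[13] Y.X. Yuan and W.Y. Sun, *Optimization Theory and Method*, Science Press, 2007.

[14] L. Zhu, Y. Lei and J. Xie, The sequential quadratic programming for symmetric Pareto eigenvalue complementarity problem, *Pac. J. Optim.* 19 (2023) 579–606.

[15] L. Zou and Y. Lei, The descent algorithms for solving symmetric Pareto eigenvalue complementarity problem, *Appl. Math.* 68 (2023) 441–465.
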